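\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\newcommand{\La}{\left\langle}
\newcommand{\Ra}{\right\rangle}

\title{A Short Proof of Self-averaging\\ in On-line Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\setlength{\parindent}{0.0cm}
Reents and Urbanczik showed that, on a finite time interval, the order
parameters of on-line learning converge in mean square to the solution of a
differential equation. They assume that initial values and mean increments
converge, that the limiting drift is Lipschitz near the solution, and that the
root mean square increment grows at most linearly. A short proof of their bound
is given under the same conditions: the squared deviation from the solution,
shifted by a suitable constant, grows on average by at most a factor
$1+{\cal O}(1/N)$ in a time step $1/N$, whatever the state of the network. If the
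growth condition holds only near the solution, the same inequality gives
convergence in probability, uniformly on the time interval.
\end{abstract}

In on-line learning \cite{Ama67,Kin90} a network is trained on one fresh random
example at a time. The statistical mechanics of such algorithms, e.g.\
\cite{Saa95}, replaces the random motion of many weights by differential
equations for a few overlaps. Reents and Urbanczik \cite{Ree98} justified this
replacement on finite time intervals by bounding the mean square deviation
$\sigma$ of the order parameters from the deterministic trajectory. Besides
convergence of the initial values and of the mean increments, they need only a
Lipschitz condition near the trajectory and a global linear bound on the root
mean square increment. Their proof derives a nonlinear recursion for $\sigma$,
compares it with an integral, and solves the implicit inequality which results.

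Related limit theorems go back at least to Kurtz \cite{Kur70} and, for learning
models, to Norman \cite{Nor72}. The usual argument today splits off a
martingale, bounds it by a maximal inequality, and applies Gronwall's lemma until
the process leaves a neighborhood of the trajectory. Particularly simple versions
are given in \cite{Dar08,War19}. They bound the probability of an excursion but
not its size, so a mean square bound requires a further estimate. Martingale
decompositions have also been used to bound the mean absolute deviation in
specific learning problems \cite{Wan19,Gol19,Vei22}. An elementary proof of mean
square convergence is due to Armbruster \cite{Arm16}, who closes the equations
for two moments by Taylor's theorem and then uses a perturbation lemma for
differential equations. It concerns continuous time and assumes a bounded state
space and bounded second derivatives of the drift.

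The purpose of this paper is to obtain the full bound of \cite{Ree98}, under the
original conditions, from a single geometric progression. No martingale
decomposition, stopping time, a priori moment bound or integral comparison is
needed for this. We first recall the framework and the conditions, and then give
the proof, which consists of the three inequalities
(\ref{rms})--(\ref{step}). Next the global growth condition is relaxed. The last
paragraphs give an example in which the order of the bound is attained, and
compare the argument with the original one. The device of adding a constant to a
squared distance, so that it obeys a homogeneous inequality, is classical. It
occurs in Gladyshev's treatment of stochastic approximation \cite{Gla65} and in
the use of Lyapunov functions such as $1+|x|^2$ for diffusions \cite{Kha12}. Here
the distance is taken from the moving deterministic solution, and the constant is
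matched to the size of the error.

Following \cite{Ree98}, let the state vector of the network evolve by
\begin{equation}
J^{\mu+1} = J^\mu + N^{-1} f(J^\mu,\xi^\mu)\;,
\end{equation}
where the patterns $\xi^\mu$ are identically distributed and independent of each
other and of $J^0$. The order parameters are $Q^\mu = J^\mu * J^\mu$, for a
symmetric bilinear map $*$ with values in $V\subset{\mathbb R}^n$. For a
perceptron, say, $J$ would collect the student $w$ and the teacher $B$, and $J*J$
the overlaps $w^Tw$, $B^Tw$ and $B^TB$. By bilinearity
\begin{equation}
Q^{\mu+1} = Q^\mu + N^{-1}F(J^\mu,\xi^\mu)\;,\qquad
F = 2\,J*f + N^{-1} f*f\;. \label{stoc}
\end{equation}
The process, including the dimensions of $J$ and $\xi$, may depend on $N$,
whereas $n$ and $V$ are fixed. We write $|\cdot|$ for the Euclidean norm,
$\langle\cdot\rangle_\xi$ for the average over one pattern at a given state, and
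$\langle\cdot\rangle$ for the average over the whole history.

The process is to be compared with a solution $Q(t)\in V$, $0\le t\le\alpha$, of
\begin{equation}
\dot Q = G(Q)\;.
\end{equation}
Let $U$ be a compact set and $\epsilon>0$ a number such that
\begin{equation}
\{x\in V: |x-Q(t)|\le\epsilon\}\subset U \qquad (0\le t\le\alpha)\;.
\label{tube}
\end{equation}
Since $\epsilon$ may be decreased, we take $\epsilon\le 1$. The conditions of
\cite{Ree98} are as follows, with a constant $C$ independent of $N$ and with
numbers $l=l(N)$ and $h=h(N)$ which tend to zero as $N\to\infty$.
\begin{description}
\item[(a)] $|G(Q_1)-G(Q_0)|\le C|Q_1-Q_0|$ for $Q_0,Q_1\in U$.
\item[(b)] $|Q^0-Q(0)|\le l$, and
$|\langle F(J,\xi)\rangle_\xi - G(J*J)|\le h$ whenever $J*J\in U$.
\item[(c)] $\langle|F(J,\xi)|^2\rangle_\xi\le C^2(|J*J|+1)^2$ for all $J$.
\end{description}
Let $g^\mu = N\,[\,Q((\mu+1)/N)-Q(\mu/N)\,]$. As in \cite{Ree98}, $C$ is chosen so
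large that on the interval $[0,\alpha]$
\begin{equation}
|Q(\mu/N)|+1\le C\;,\quad |g^\mu|\le C\;,\quad
|g^\mu-G(Q(\mu/N))|\le C^2/N\;. \label{norm}
\end{equation}
It suffices that $C$ bound the continuous functions $|Q(t)|+1$ and $|G(Q(t))|$.
Indeed, $g^\mu$ is the mean of $G(Q(t))$ over a time step, during which $Q(t)$
then moves by at most $C/N$ and $G(Q(t))$, by (a), by at most $C^2/N$.

Denote the deviation by $\Delta^\mu = Q^\mu-Q(\mu/N)$. We shall prove that
{\em under conditions {\rm (a--c)}, with $C$ as in {\rm (\ref{norm})}, for all
$N\ge1$ and all integers $0\le\mu\le\alpha N$,}
\begin{equation}
\sigma^\mu = \La|\Delta^\mu|^2\Ra \le
\left(N^{-1}+l^2+h^2\right)\exp\left(A\frac{\mu}{N}\right),\qquad
A = \frac{6C^2}{\epsilon}+9C^4\;. \label{main}
\end{equation}
This is the key inequality of \cite{Ree98}, where it is stated with an additional
prefactor $4$ and an unspecified rate depending only on $C$ and $\epsilon$.

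For the proof, measure the deviation by
\begin{equation}
R_\mu = \left(|\Delta^\mu|^2+h^2+N^{-1}\right)^{1/2},
\end{equation}
so that each of $|\Delta^\mu|$, $h$, $N^{-1/2}$ and $N^{-1}$ is at most $R_\mu$.
Fix $\mu\le\alpha N-1$ and an arbitrary state $J^\mu$. By (\ref{stoc}),
$\Delta^{\mu+1}=\Delta^\mu+D/N$ with $D=F(J^\mu,\xi^\mu)-g^\mu$. Put $K=3C^2$ and
note that $C\ge1$. Since $|Q^\mu|+1\le|\Delta^\mu|+C$ and $|g^\mu|\le C$,
condition (c) and the triangle inequality give
\begin{equation}
\La|D|^2\Ra_\xi^{1/2} \le C(|\Delta^\mu|+C)+C
\le K\max(|\Delta^\mu|,1) \le K\sqrt N\,R_\mu\;. \label{rms}
\end{equation}
If $|\Delta^\mu|\le\epsilon$, then $Q^\mu\in U$, and we may pass from
$\langle F\rangle_\xi$ through $G(Q^\mu)$ and $G(Q(\mu/N))$ to $g^\mu$, using (b),
(a) and (\ref{norm}) in turn. Otherwise we just bound the mean of $D$ by its root
mean square. So in either case
\begin{equation}
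|\langle D\rangle_\xi| \le
\left\{\begin{array}{ll}
h+C|\Delta^\mu|+C^2/N & \mbox{if } |\Delta^\mu|\le\epsilon\\[1mm]
K\max(|\Delta^\mu|,1) & \mbox{if } |\Delta^\mu|>\epsilon
\end{array}\right\}
\le \frac{K}{\epsilon}\,R_\mu\;. \label{mean}
\end{equation}
As $A=2K/\epsilon+K^2$, expanding the square now yields
\begin{equation}
\La R_{\mu+1}^2\Ra_\xi
= R_\mu^2+\frac{2}{N}\,{\Delta^\mu}^T\langle D\rangle_\xi
  +\frac{1}{N^2}\La|D|^2\Ra_\xi
\le \left(1+\frac{A}{N}\right)R_\mu^2\;. \label{step}
\end{equation}
The pattern $\xi^\mu$ is independent of $J^\mu$, so averaging over $J^\mu$ and
iterating gives
$\sigma^\mu\le\langle R_\mu^2\rangle\le(1+A/N)^\mu\,(l^2+h^2+N^{-1})$.
This proves (\ref{main}).

The variance of $Q^\mu$ is at most $\sigma^\mu$, and $Q(t)$ is within $C/N$ of
$Q(\lfloor tN\rfloor/N)$. Hence the order parameters are self-averaging, and
$Q^{\lfloor tN\rfloor}$ converges to $Q(t)$ in mean square, uniformly for
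$0\le t\le\alpha$. \cite{rounding}

Suppose next that (a) and (b) hold, but that (c) is known only for $J*J\in U$.
For this case convergence in probability is shown in \cite{Ree98}. It also
follows from (\ref{step}), whose derivation used (c) only at the current state,
by the standard argument for Ville's inequality \cite{Vil39}. Let
$0<\lambda\le\epsilon$, and let $\tau$ be the first $\mu\le\alpha N$ with
$|\Delta^\mu|>\lambda$, or $\tau=\lfloor\alpha N\rfloor$ if there is none. The
stopped sequence $R^2_{\min(\mu,\tau)}$ again grows on average by at most the
factor $1+A/N$ per step: for $\mu<\tau$ we have $Q^\mu\in U$, so that
(\ref{step}) applies, and for $\mu\ge\tau$ the sequence is constant. Thus
$\langle R_\tau^2\rangle\le(N^{-1}+l^2+h^2)\,e^{A\alpha}$. If the deviation ever
exceeds $\lambda$, then $R_\tau>\lambda$, and Markov's inequality gives
\begin{equation}
{\rm Prob}\left(\max_{\mu\le\alpha N}|\Delta^\mu|>\lambda\right)
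\le \frac{N^{-1}+l^2+h^2}{\lambda^2}\;e^{A\alpha}\;. \label{max}
\end{equation}
So the entire learning curve on $[0,\alpha]$ converges in probability. If (c)
holds globally, (\ref{step}) is valid at every state and the same argument gives
(\ref{max}) for all $\lambda>0$.

One might suspect that bounding every term by $R_\mu$ is wasteful. A
multiplicative random walk shows that nothing is lost in the dependence on $N$,
$l$ and $h$. Let $J=(x,y)\in{\mathbb R}^2$ and
$J*\hat J=(x\hat y+y\hat x)/2$, and take $f=((a+\xi)x,0)$, where $\xi=\pm1$ with
equal probability and $a=h/2\le1$. Then
\begin{equation}
Q^{\mu+1}=\left(1+\frac{a+\xi^\mu}{N}\right)Q^\mu\;.
\end{equation}
For $Q^0=1+l$ all conditions hold with $G=0$, $Q(t)=1$, $U=[0,2]$, $\epsilon=1$
and $C=2$. Writing $t=\mu/N$ and $b=1+a/N$, the mean of $Q^\mu$ is
$(1+l)b^\mu\ge1+l+at$, and its variance is
$(1+l)^2[(b^2+N^{-2})^\mu-b^{2\mu}]\ge t/N$. Therefore
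\begin{equation}
\sigma^\mu \ge t\,N^{-1}+l^2+\frac{t^2}{4}\,h^2\;,
\end{equation}
which at fixed $t>0$ matches (\ref{main}) up to a constant factor. No attempt has
been made to optimize the rate $A$.

Finally, let us locate the saving over the original proof. The quantities
$\Delta^\mu$ and $g^\mu$, the expansion of the square and the splitting of the
drift into three differences are taken from \cite{Ree98}, and the second case of
(\ref{mean}) is a pointwise counterpart of the Chebyshev estimate used there. In
\cite{Ree98} the terms are averaged over the history and bounded separately, which
leaves an increment for $\sigma$ proportional to
$h\sqrt\sigma+\sigma+N^{-1}(1+\sqrt\sigma+\sigma)$ and a nonlinear recursion still
to be solved. Here the bias, the discretization error, the noise and the drift far
from the trajectory are all compared with $R_\mu$ before the history is averaged.
The recursion is then linear and homogeneous, and because it holds state by state
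it gives the uniform bound (\ref{max}) as well.

\begin{thebibliography}{99}

\bibitem{Ama67}
S. Amari, IEEE Trans. Electron. Comput. {\bf EC-16}, 299 (1967).

\bibitem{Kin90}
W. Kinzel and P. Ruj\'an, Europhys. Lett. {\bf 13}, 473 (1990).

\bibitem{Saa95}
D. Saad and S. A. Solla, Phys. Rev. Lett. {\bf 74}, 4337 (1995).

\bibitem{Ree98}
G. Reents and R. Urbanczik, {\em Self-averaging and on-line learning},
Phys. Rev. Lett. {\bf 80}, 5445 (1998); arXiv:cond-mat/9805339.

\bibitem{Kur70}
T. G. Kurtz, J. Appl. Probab. {\bf 7}, 49 (1970); {\bf 8}, 344 (1971).

\bibitem{Nor72}
M. F. Norman, {\em Markov Processes and Learning Models}
(Academic Press, New York, 1972).

\bibitem{Dar08}
R. W. R. Darling and J. R. Norris, {\em Differential equation approximations for
Markov chains}, Probab. Surveys {\bf 5}, 37 (2008), Theorem 4.1; arXiv:0710.3269.

\bibitem{War19}
L. Warnke, {\em On Wormald's differential equation method},
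arXiv:1905.08928 (2019).

\bibitem{Wan19}
C. Wang, H. Hu, and Y. M. Lu, {\em A solvable high-dimensional model of GAN},
NeurIPS 2019; arXiv:1805.08349.

\bibitem{Gol19}
S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala, and L. Zdeborov\'a,
{\em Dynamics of stochastic gradient descent for two-layer neural networks in the
teacher-student setup}, NeurIPS 2019; arXiv:1906.08632.

\bibitem{Vei22}
R. Veiga, L. Stephan, B. Loureiro, F. Krzakala, and L. Zdeborov\'a,
{\em Phase diagram of stochastic gradient descent in high-dimensional two-layer
neural networks}, NeurIPS 2022; arXiv:2202.00293.

\bibitem{Arm16}
B. Armbruster, {\em A simple and general proof for the convergence of Markov
processes to their mean-field limits}, arXiv:1602.05224 (2016). See also
B. Armbruster and E. Beck, arXiv:1501.03250 (2015).

\bibitem{Gla65}
E. G. Gladyshev, {\em On stochastic approximation},
Theory Probab. Appl. {\bf 10}, 275 (1965).

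\bibitem{Kha12}
R. Khasminskii, {\em Stochastic Stability of Differential Equations}, 2nd ed.
(Springer, Berlin, 2012).

\bibitem{rounding}
Rounding $tN$ upwards adds at most one step, whose root mean square size is at
most $C(\sqrt{\sigma^\mu}+C)/N$ by (c), and so does not affect the limit. As noted
in \cite{Ree98}, mean square convergence passes to Lipschitz functions of the
order parameters, and convergence in probability to continuous ones.

\bibitem{Vil39}
J. Ville, {\em \'Etude critique de la notion de collectif}
(Gauthier-Villars, Paris, 1939).

\end{thebibliography}
\end{document}
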